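# A Universal Local Regularizer for Linear Inverse Problems with Stationary Log-Sobolev Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned regularization functionals are often local: they score small patches and add up the scores. This saves training data, but it is unclear how much accuracy is lost when the forward operator couples distant pixels. We bound this loss for bounded stationary image priors satisfying a log-Sobolev inequality, under Gaussian noise and a bound on the signal-to-noise ratio. Given an accuracy $\varepsilon$, a fixed finite list of clean patches defines one local functional that serves arbitrarily large images and all linear operators within that bound, including operators chosen after training. Up to $\varepsilon$ per pixel, its approximate global minimizers have at most four times the mean squared error of any reconstruction method with a prescribed degree of stability, even one trained on paired data for the operator at hand. The factor becomes two if that method is Bayes optimal.

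## 1 Introduction

Variational regularization separates the physics of a measurement from prior knowledge about the image. Lunz, Öktem and Schönlieb [1] used this separation to learn the regularization functional from unpaired data, and came close to supervised methods in their experiments. They also proposed *local* regularizers, which act on small patches and can therefore be trained on very few images.

It is not clear that a local functional can keep up with supervised learning. Its training set and receptive field stay fixed as the image grows. The forward operator, meanwhile, has ever more entries, may mix all pixels, and may even be designed against the training set. A supervised competitor is retrained for each operator and sees the whole image.

We prove that a local functional keeps up to within a constant factor and an arbitrarily small error per pixel. We assume a bounded stationary prior with a log-Sobolev inequality, Gaussian noise and a bounded signal-to-noise ratio. The contributions are the following.

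1. We construct a local functional from finitely many clean patches. Neither their size nor their number depends on the image size or the operator.
2. We bound the error of its approximate global minimizers, for all operators simultaneously, by four times the smallest error that can be reached with exponentially small failure probability at slightly higher noise. The factor tends to two as this benchmark approaches the Bayes error.
3. We show that the benchmark is at least as demanding as every method with a prescribed Lipschitz constant, and every variational method with a prescribed tolerance to optimization error. For well-conditioned operators, we obtain twice the Bayes error at most noise levels.
4. We prove a transference theorem that compares images assembled from one fixed list of patches with images drawn from the prior, under any operator of bounded norm.

The results are statistical. We do not give a fast minimization algorithm, and our functional is built explicitly, without an adversarial loss.

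## 2 Background

### 2.1 Inverse Problems in Imaging

An image on a rectangle of $n$ pixels is a point of $\mathcal X=[-1,1]^n$. We observe
$$Y_\sigma=AX+\sigma Z,$$
where $A\in\mathbb R^{m\times n}$, $X\sim\mathbb P_r$, and $Z$ is an independent standard Gaussian vector. We write $|\cdot|$ for the Euclidean norm. A reconstruction method $g$ has error
$$\operatorname{err}(g)=\tfrac1n\,\mathbb E|g(Y_\sigma)-X|^2 .$$
The minimum over $g$ is the Bayes error $\operatorname{mmse}(\sigma)$, attained by the posterior mean.

### 2.2 Learning in Inverse Problems

The theory in [1] describes the effect of the learned functional on the distribution of reconstructions. Under a projection assumption, it also shows that the distance to the data manifold is an optimal critic. The analysis is extended to unrolled networks in [2]. Patch-based functionals have been successful in practice [3, 4, 5]. For a given operator, the optimal local feed-forward estimator is computed in [6]. These works do not bound the error of a local regularizer relative to supervised reconstruction uniformly over operators.

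### 2.3 Variational regularization

For a proper lower semicontinuous functional $R$ on $\mathcal X$, consider
$$\min_{x\in\mathcal X}\ \frac{|Ax-y|^2}{2\sigma^2}+R(x). \tag{1}$$
Let $\mathcal M_\delta(R,y)$ be the set of $x\in\mathcal X$ whose objective is within $\delta n$ of the minimum. The error of $R$ at tolerance $\delta$ is
$$\operatorname{Err}_\delta(R)=\tfrac1n\,\mathbb E\max_{x\in\mathcal M_\delta(R,Y_\sigma)}|x-X|^2 .$$

In denoising, the posterior mean solves a variational problem [7], but the functional generally has to change with the noise level [8].

The closest earlier results use code lengths as penalties, in the tradition of [9]. Donoho [10] showed that a denoiser based on Kolmogorov complexity behaves like a posterior sample, with twice the Bayes error. Zhu, Baron and Duarte [11] conjectured the same factor for a universal estimator under i.i.d. Gaussian matrices. Jalali and Maleki [12] proved recovery guarantees for a local code-length functional, again under i.i.d. Gaussian matrices. We assume no randomness of the operator.

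## 3 Learning a local regularization functional

**Assumption 1.** The image $X$ is the restriction of a stationary random field on $\mathbb Z^2$ with mean zero and values in $[-1,1]$. There is a constant $C_0$ such that, on every rectangle and for all smooth $f$,
$$\operatorname{Ent}\big(f(X)^2\big)\le 2C_0\,\mathbb E|\nabla f(X)|^2 .$$

For example, apply a stride-one convolutional generator with Lipschitz activations and bounded output to Gaussian white noise, then center and scale. Its Lipschitz constant is bounded independently of the image size, so Assumption 1 holds. In this example distant patches are independent, and the whole training set below can be cut from one image.

### 3.1 Regularization functionals from ranked patches

Fix a bound $L\ge1$ on $\|A\|/\sigma$ and a patch side $\ell$. Put $B=\ell^2$ and $J=\lceil L^2+3\rceil B$. We consider rectangles that split into $k=n/B$ square tiles of side $\ell$, and write $x_b$ for the content of tile $b$.

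> **Algorithm 1: Building the functional.** Draw $2^J$ independent clean patches. Round their pixels to multiples of $1/B$, giving $p_1,\dots,p_{2^J}$. Return
> $$\psi(u)=\min_{i\le 2^J}\big(\log i+B|u-p_i|\big).$$

> **Algorithm 2: Reconstruction.** Given $A$, $\sigma$ and $y$, put $\Psi(x)=\sum_b\psi(x_b)$ and return any point of $\mathcal M_{1/\ell}(\Psi,y)$.

Thus $\psi$ is a distance function to the training data, with offsets determined by the arbitrary order of the patches. The plain distance to the support of $\mathbb P_r$ would not do, since it vanishes on $\mathcal X$ when the support is full.

The offset $\log i$ is borrowed from the Gumbel and Poisson representations of sampling [13, 14]. These give an exact posterior sample for a likelihood fixed in advance, using an infinite random list of whole images. Blockwise versions use independent randomness in each block [15]. Here one finite list is reused on every tile, and it is fixed before the operator is chosen.

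*Remark 1.* A ReLU network approximating $\psi$ uniformly within $\ell/2$ changes $\Psi$ by at most $n/(2\ell)$. Its exact minimizers are therefore valid outputs of Algorithm 2. So the results apply to a convolutional network of stride $\ell$ followed by global average pooling and multiplication by $k$.

### 3.2 The error bound

For $\gamma\in(0,1]$, define the *reliable error* $\rho_\gamma(A,\sigma)$ as the infimum of all $\rho$ for which some measurable $g$ satisfies
$$\mathbb P\Big(\big|g(Y_{\sigma\sqrt{1+\gamma}})-X\big|^2>\rho n\Big)\le e^{-\gamma n}. \tag{2}$$
The method $g$ may depend on $A$, $\sigma$ and $\mathbb P_r$ in any way. We may assume that it takes values in $\mathcal X$. Allowing randomized methods changes nothing, since the best seed can be fixed. Taking $g=0$ shows that $\rho_\gamma\le1$. Section 4 compares $\rho_\gamma$ with more familiar quantities.

**Theorem 1.** *Let Assumption 1 hold, and let $L\ge1$ and $\gamma,\varepsilon\in(0,1]$. There is $\ell_0$, depending only on these numbers and the random field, such that for each $\ell\ge\ell_0$ the following holds with probability at least $1-\varepsilon$ over the training patches.*

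*Simultaneously for all tiled rectangles, all $m$, and all $A\in\mathbb R^{m\times n}$ and $\sigma>0$ with $\|A\|\le L\sigma$, we have, with $\rho=\rho_\gamma(A,\sigma)$,*
$$\operatorname{Err}_{1/\ell}(\Psi)\le4\rho+\varepsilon . \tag{3}$$
*Moreover, every measurable selection $\hat x(y)\in\mathcal M_{1/\ell}(\Psi,y)$ satisfies*
$$\operatorname{err}(\hat x)\le 2\rho+2\sqrt{\rho\,\big(\rho-\operatorname{mmse}(\sigma)\big)_+}+\varepsilon . \tag{4}$$

The rest of this section proves the theorem.

### 3.3 Distributional Analysis

**Conventions.** We rescale so that $\sigma=1$, and write $Y=Y_1$. By rotating the data space and deleting or appending coordinates of pure noise, we may assume $m=n$. This affects neither the approximate minimizers, nor the Bayes error, nor $\rho_\gamma$.

Positive constants $c,C$ depend only on $C_0$ and $L$. The symbol $o(1)$ refers to $\ell\to\infty$ with all auxiliary accuracy parameters fixed, uniformly in the rectangle, the operator and all other choices. Estimates are asserted for large $\ell$. Note that $n\ge B$ and $B^{Ck}=e^{o(n)}$.

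For a set $S$ of tiles, $x_S$ is the image equal to $x$ on $S$ and zero elsewhere. The set of all tiles is $\mathcal B$. Let $X^\circ$ have independent tiles, each distributed as a clean patch, and let $\tilde X$ be its rounding. Thus $|\tilde X-X^\circ|\le\sqrt n/B$. Let $\mu$ be the law of one rounded patch, and put $v=\int|u|^2d\mu(u)$.

For $s\in[1,2]$, with $h$ denoting differential entropy, define
$$h_S(s)=h(A\tilde X_{S^c}+\sqrt sZ),\qquad I_S(s)=h_\emptyset(s)-h_S(s).$$
Then $I_S(s)$ is the mutual information between $\tilde X_S$ and $A\tilde X+\sqrt sZ$.

Call a function $\varphi$ *regular* if
$$|\varphi(y)-\varphi(y')|\le C(\sqrt n+|y|+|y'|)\,|y-y'|.$$
If $q$ is the density of $N=AW+\sqrt sZ$ for an independent random $W\in\mathcal X$, then $-\log q$ is regular, because its gradient is $(y-\mathbb E[AW\mid N=y])/s$.

The following consequences of Assumption 1 are proved in Appendix A, which also states the standard facts (F1)–(F3) used below.

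**Lemma 1.**

1. *The quadratic Wasserstein distance between the laws satisfies $W_2(X,\tilde X)=o(\sqrt n)$. Hence $\mathbb E\varphi(Y)=\mathbb E\varphi(A\tilde X+Z)+o(n)$ for regular $\varphi$, and $h(Y)=h_\emptyset(1)+o(n)$.*
2. *Let $\varphi$ be regular and $N=AW+\sqrt sZ$, where $W=X$ or $W=\tilde X_S$. For $|a|\le c$ and fixed $\eta\in(0,1]$,*
$$\mathbb Ee^{a(\varphi(N)-\mathbb E\varphi(N))}\le e^{Ca^2n+o(n)},\qquad \mathbb P\big(|\varphi(N)-\mathbb E\varphi(N)|>\eta n\big)\le e^{-c\eta^2n}.$$
3. *With $\kappa=c\gamma<1$, every $S$ satisfies*
$$I_S(1+\gamma)\le(1-\kappa)I_S(1)+o(n),\qquad \mathbb E|A\tilde X_S|^2\le CI_S(1)+o(n).$$

For $0\le j\le J$, let $\nu_j$ be the empirical measure of $p_1,\dots,p_{2^j}$. We need only two properties of the training set, and neither involves an operator.

**Lemma 2.** *With probability $1-o(1)$, for all $j\le J$,*
$$\sup_{\xi\in\mathbb R^B}\Big|\int e^{\mathrm i\langle\xi,u\rangle}d(\nu_j-\mu)(u)\Big|\le B^22^{-j/2}, \tag{5}$$
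$$\int\exp\big(c(|u|^2-v)^2/B\big)\,d\nu_j(u)\le B^2. \tag{6}$$

*Proof.* The Fourier transform in (5) has period $2\pi B$ in each coordinate and is $2B$-Lipschitz for the maximum norm. It therefore suffices to prove half the bound on a grid of spacing $2^{-J}/B$, which has at most $e^{CB^2}$ points. At each point, Hoeffding's inequality gives failure probability at most $4e^{-B^4/16}$.

On $[-1,1]^B$, the function $|u|^2$ is $2\sqrt B$-Lipschitz, and rounding changes it by at most $2$. By (F1), the left side of (6) has expectation at most $2$ for small $c$. Apply Markov's inequality and sum over the $J+1\le CB$ values of $j$. ∎

From now on the training set is fixed and satisfies (5) and (6).

A *level vector* $\mathbf j=(j_b)\in\{0,\dots,J\}^k$ has *rates* $r_b=j_b\log2$ and $r_S=\sum_{b\in S}r_b$. It defines the hybrid image distributions
$$\nu^U=\bigotimes_{b\in U}\nu_{j_b}\otimes\bigotimes_{b\notin U}\mu,\qquad U\subset\mathcal B.$$
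We first show that replacing $\mu$ by $\nu_j$ cannot spread the measurements out by much.

**Lemma 3.** *Fix a tile $b$, let $A_b$ be the corresponding columns of $A$, and write $\nu*q=\int q(\cdot-A_bu)\,d\nu(u)$. For every bounded probability density $q$ on $\mathbb R^n$ and $a\in(0,\frac12]$,*
$$\int(\nu_j*q)^{1-a}\le 3B^2\,2^{4a^2j}\int(\mu*q)^{1-a}.$$

*Proof.* Put $\theta=1-a$, $M=2^j$, $w=M^{1/\theta}$, $z=B^4M^{2a/\theta}$ and $f=\mu*q$. For $H_\tau(f)=\int\min(f,\tau)$, we have the identity
$$\int f^\theta=a\theta\int_0^\infty H_\tau(f)\,\tau^{\theta-2}d\tau. \tag{7}$$

Fix $\tau>0$, and let $q_\tau=q\mathbf 1_{\{q\le\tau w\}}$ and $T=\{f>\tau z\}$. The functions $\nu_j*q_\tau$ and $\mu*q_\tau$ have the same integral. By Cauchy–Schwarz on $T$, Plancherel's theorem and (5),
$$\int_{T^c}\nu_j*q_\tau\le\int_{T^c}f+\frac{B^2}{\sqrt M}\|q_\tau\|_2\sqrt{\operatorname{vol}T}\le H_{\tau z}(f)+\frac{B^4\|q_\tau\|_2^2}{M\tau z}.$$
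Also $\tau\operatorname{vol}T\le H_{\tau z}(f)$, and $\nu_j*(q-q_\tau)$ vanishes outside a set of volume at most $M\operatorname{vol}\{q>\tau w\}$. Therefore
$$H_\tau(\nu_j*q)\le2H_{\tau z}(f)+\frac{B^4\|q_\tau\|_2^2}{M\tau z}+\tau M\operatorname{vol}\{q>\tau w\}.$$

Integrate as in (7). Since $B^4w^{2-\theta}=Mz$ and $w^\theta=M$, we get
$$\int(\nu_j*q)^\theta\le2z^a\int f^\theta+\Big(\frac{a\theta}{2-\theta}+a\Big)\int q^\theta .$$
The bracket is at most one, Jensen's inequality gives $\int q^\theta\le\int f^\theta$, and $1\le z^a\le B^2M^{4a^2}$. ∎

**Lemma 4.** *Fix $\eta\in(0,1]$. Let $W\sim\nu^U$, $S\subset\mathcal B$ and $s\in[1,2]$. There is a set $V\subset\mathbb R^n$ with*
$$\operatorname{vol}V\le e^{h_S(s)+\eta n},\qquad\mathbb P(AW_{S^c}+\sqrt sZ\notin V)\le e^{-c\eta^2n}.$$

*Proof.* Let $f$ and $q$ be the densities of $AW_{S^c}+\sqrt sZ$ and $A\tilde X_{S^c}+\sqrt sZ$. Apply Lemma 3 to one tile at a time, and then Lemma 1(2) to $-\log q$. As $r_{\mathcal B}\le Cn$,
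$$\int f^{1-a}\le(3B^2)^ke^{4a^2r_{\mathcal B}}\int q^{1-a}\le e^{ah_S(s)+Ca^2n+o(n)}.$$
The set $V=\{f\ge e^{-h_S(s)-\eta n}\}$ has the required volume, and $\int_{V^c}f\le e^{-a\eta n+Ca^2n+o(n)}$. Take $a=c\eta$. ∎

A *test function* is a measurable function of the form
$$F(x,y)=\chi(y)\,e^{-t|x-w(y)|^2/2},\qquad 0\le\chi\le1,\quad t\ge0,\quad w:\mathbb R^n\to\mathbb R^n.$$
For a signed measure $\pi$ on $\mathcal X$, put $\pi[F]=\int\mathbb EF(x,Ax+\sqrt sZ)\,d\pi(x)$.

**Theorem 2 (Transference).** *Let Assumption 1 and (5) hold, and fix $\beta\in(0,1]$. Let $\|A\|\le L$ and $s\in[1,2]$. Let $\mathcal S$ be a nonempty family of sets of tiles that is closed under taking subsets. If*
$$r_S\ge I_S(s)+\beta n\quad\text{for all }S\notin\mathcal S,$$
*then every test function satisfies*
$$\nu^{\mathcal B}[F]\le3^k\max_{U\in\mathcal S}\nu^U[F]+e^{-c\beta^2n}.$$

*Proof.* Expand $\nu^{\mathcal B}=\sum_S\Delta_S$, where
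$$\Delta_S=\bigotimes_{b\in S}(\nu_{j_b}-\mu)\otimes\bigotimes_{b\notin S}\mu=\sum_{U\subset S}(-1)^{|S\setminus U|}\nu^U.$$
The sets $S\in\mathcal S$ contribute at most $3^k\max_{U\in\mathcal S}\nu^U[F]$. Since $2^k=e^{o(n)}$, it suffices to prove $|\Delta_S[F]|\le e^{-c\beta^2n}$ for each $S\notin\mathcal S$. By continuity, we may assume $t>0$.

Let $W=\tilde X_{S^c}$, let $q$ be the density of $N=AW+\sqrt sZ$, and put $\Lambda=e^{-h_S(s)+\beta n/4}$. Apply Lemma 4 to the full measurement under each $\nu^U$ with $U\subset S$, taking $\eta=\beta/4$. The union $V$ of the resulting sets satisfies
$$\operatorname{vol}V\le2^ke^{h_\emptyset(s)+\beta n/4}.$$
In $\Delta_S[F]$, insert the indicators of the events $Ax_S+N\in V$ and $q(N)\le\Lambda$. By Lemmas 4 and 1(2), this changes the value by at most $2^{k+1}e^{-c\beta^2n}$.

We express the truncated value through a convolution on $\mathbb R^{2n}$. The function $\Phi(x')=(2t/\pi)^{n/4}e^{-t|x'|^2}$ has unit $L^2$ norm and satisfies
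$$\int\Phi(x'-x)\Phi(x'-w)\,dx'=e^{-t|x-w|^2/2}.$$
With $\phi_s$ the density of $\sqrt sZ$, define
$$G_1(y,x')=\mathbf 1_V(y)\chi(y)\Phi(x'-w(y)),$$
$$G_2(y,x')=\mathbf 1_{\{q(y)\le\Lambda\}}\,\mathbb E\big[\phi_s(y-AW)\Phi(x'-W)\big].$$
Then $\|G_1\|_2^2\le\operatorname{vol}V$. Minkowski's inequality in $x'$ gives $\|G_2\|_2^2\le\int_{\{q\le\Lambda\}}q^2\le\Lambda$.

The truncated value equals $\langle G_1,\Delta'*G_2\rangle$, where $\Delta'$ is the image of $\bigotimes_{b\in S}(\nu_{j_b}-\mu)$ under $x_S\mapsto(Ax_S,x_S)$. Whatever $A$ is, the Fourier transform of $\Delta'$ is a product of $|S|$ factors of the form (5). Plancherel's theorem gives
$$|\langle G_1,\Delta'*G_2\rangle|\le B^{2k}e^{-r_S/2}\sqrt{\Lambda\operatorname{vol}V}\le e^{(I_S(s)-r_S)/2+\beta n/4+o(n)}\le e^{-\beta n/4+o(n)}. \qquad∎$$

*Remark 2.* The condition that rate exceeds information comes from soft covering [16], where uniformity is usually obtained by a union bound [17]. Smoothing with a set of small Fourier bias appears in [18], and Fourier transference in [19]. The extra variable $x'$ lets us test the image together with its measurement, including components in the kernel of $A$.

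### 3.4 Analysis of the minimizers

*Proof of Theorem 1.* Increase $\rho$ slightly so that some $g$ with values in $\mathcal X$ satisfies (2). Let $\hat X\in\mathcal M_{1/\ell}(\Psi,Y)$ be any random point, possibly depending on $X$. Put $Y^+=Y+\sqrt\gamma Z'$ with fresh Gaussian noise $Z'$. We will find a modification $\tilde g$ of $g$ such that both $X$ and $\hat X$ are close to $\tilde g(Y^+)$.

For an index vector $\mathbf i=(i_b)$, let $p(\mathbf i)$ be the image with tiles $p_{i_b}$. The function
$$\mathcal E(y)=\min_{\mathbf i}\Big(\tfrac12|Ap(\mathbf i)-y|^2+\sum_b\log i_b\Big)$$
is regular. It is an upper bound for the minimum of (1) with $R=\Psi$.

**Step 1: the minimal energy.** We claim that
$$\mathbb E\,\mathcal E(Y)\le n/2+I_{\mathcal B}(1)+o(n). \tag{8}$$

Order the tiles, and put $\tilde Y=A\tilde X+Z$ and $\iota_b=I(\tilde X_b;\tilde Y\mid\tilde X_{<b})$. As the tiles are independent, conditioning on more of them increases this information. Together with the chain rule, this gives
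$$\iota_b\le L^2B/2,\qquad\sum_{b\in S}\iota_b\ge I_S(1),\qquad\sum_b\iota_b=I_{\mathcal B}(1).$$
Fix $\delta\in(0,1)$ and choose levels with $\iota_b+\delta B\le r_b\le\iota_b+\delta B+\log2$. The choice of $J$ allows this. Theorem 2 applies with $s=1$, $\mathcal S=\{S:|S|\le\delta k\}$ and $\beta=\delta^2$.

Let $F$ be the indicator of $\{y:\mathcal E(y)<\mathbb E\mathcal E(\tilde Y)-Cn\sqrt\delta\}$, with $C$ large. For $U\in\mathcal S$, a sample of $\nu^U$ can be coupled to lie within $2\sqrt{\delta n}$ of $\tilde X$. Regularity, Lemma 1(2) and $\mathbb P(|Z|>2\sqrt n)\le e^{-cn}$ give $\nu^U[F]\le e^{-c\delta^2n}$. Hence $\nu^{\mathcal B}[F]=o(1)$.

On the other hand, every $x$ in the support of $\nu^{\mathcal B}$ satisfies $\mathcal E(Ax+Z)\le|Z|^2/2+r_{\mathcal B}$, and $\mathbb P(|Z|^2\le n)\ge\frac12$. So $\mathbb E\mathcal E(\tilde Y)\le n/2+r_{\mathcal B}+Cn\sqrt\delta$. As $\delta$ is arbitrary, Lemma 1(1) gives (8).

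**Step 2: a reference distribution.** Let $\hat i_b$ attain the minimum defining $\psi(\hat X_b)$. Put $\hat j_b=\lceil\log_2\hat i_b\rceil$ and $\hat P=p(\hat{\mathbf i})$. Approximate minimality implies
$$\tfrac12|A\hat X-Y|^2+\sum_b\log\hat i_b+B\sum_b|\hat X_b-\hat P_b|\le\mathcal E(Y)+n/\ell.$$
Since $|\hat X_b-\hat P_b|\le2\sqrt B$, it follows that $\mathbb E|\hat X-\hat P|^2\le Cn/\ell$. With (8), this yields
$$\mathbb E\Big[\tfrac12|A\hat P-Y|^2+\sum_b\log\hat i_b\Big]\le n/2+I_{\mathcal B}(1)+o(n). \tag{9}$$

Define a law $\mathbb Q$ as follows. Independently for each tile, draw $j_b$ uniformly from $\{0,\dots,J\}$ and then $i_b$ uniformly from $\{1,\dots,2^{j_b}\}$. Put $y=Ap(\mathbf i)+Z$ and $y^+=y+\sqrt\gamma Z'$. Given $\mathbf j$, the image $p(\mathbf i)$ has law $\nu^{\mathcal B}$.

Let $\hat{\mathbb P}$ be the law of $(\hat{\mathbf j},\hat{\mathbf i},Y,Y^+)$. Since $2^{\hat j_b}\le2\hat i_b$ and discrete conditional entropy is nonnegative,
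$$\mathrm{KL}(\hat{\mathbb P}\|\mathbb Q)\le\mathbb E\Big[\tfrac12|A\hat P-Y|^2+\sum_b\log\hat i_b\Big]+k\log(2J+2)+\tfrac n2\log2\pi-h(Y).$$
We have $h(Y)=I_{\mathcal B}(1)+\frac n2\log(2\pi e)+o(n)$, so (9) gives
$$\mathrm{KL}(\hat{\mathbb P}\|\mathbb Q)=o(n). \tag{10}$$
By (F3), every event whose $\mathbb Q$-probability is exponentially small in $n$, at a rate independent of $\ell$, has $\hat{\mathbb P}$-probability $o(1)$.

From (6), (10) and (F3) we also get $\sum_b\mathbb E(|\hat P_b|^2-v)^2=B\cdot o(n)$. By Cauchy–Schwarz,
$$\mathbb E\big||\hat P|^2-kv\big|=o(n). \tag{11}$$

**Step 3: the minimizer spends enough rate on every set of tiles.** Fix $\alpha\in(0,1)$, to be chosen in Step 4, and put $\eta=\kappa\alpha/8$. Call $\mathbf j$ *admissible* if $r_S\ge I_S(1)-3\eta n$ for all $S$. We show that $\hat{\mathbf j}$ is admissible with probability $1-o(1)$.

For each inadmissible $\mathbf j$, choose a set $S$ violating the condition. Take $V$ from Lemma 4 with $U=\mathcal B$ and $s=1$. Let $V_{\mathbf j}$ be the union of its translates by the at most $e^{r_S}$ possible values of $Ap(\mathbf i)_S$. Then
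$$\operatorname{vol}V_{\mathbf j}\le e^{h_\emptyset(1)-2\eta n},\qquad\mathbb Q(y\notin V_{\mathbf j}\mid\mathbf j)\le e^{-c\eta^2n}.$$
The union $V_*$ of these sets has volume at most $e^{h(Y)-2\eta n+o(n)}$. By Lemma 1(2), the density of $Y$, evaluated at $Y$, is at most $e^{-h(Y)+\eta n}$ with probability $1-o(1)$. Hence $\mathbb P(Y\in V_*)=o(1)$. By (10), the event that $\hat{\mathbf j}$ is inadmissible and $Y\notin V_*$ also has probability $o(1)$. This proves the claim.

Call $U$ *cheap* if $r_U\le\alpha n$. For admissible $\mathbf j$, Lemma 1(3) gives
$$r_S\ge I_S(1+\gamma)+\kappa\alpha n/2\quad\text{if $S$ is not cheap}, \tag{12}$$
$$\mathbb E|A\tilde X_U|^2\le C\alpha n\quad\text{if $U$ is cheap}. \tag{13}$$
The additional noise has thus created the margin required by Theorem 2.

**Step 4: cheap sets.** Let $\mathcal U$ consist of all images $u$ which, for some $\mathbf j$ and some cheap $U$, vanish off $U$ and have $u_b\in\operatorname{supp}\nu_{j_b}$ on $U$. There are at most $(2J+2)^ke^{\alpha n}\le e^{2\alpha n}$ of them. Put
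$$\mathcal K=\{x\in\mathcal X:|\langle x,u\rangle|\le C_1n\sqrt\alpha\ \text{ for all }u\in\mathcal U\},$$
$$T=\{y:|\langle y,Au\rangle|\le C_1n\sqrt\alpha\ \text{ for all }u\in\mathcal U\}.$$
For a large constant $C_1$, concentration (F1) and a union bound show that each of the events $X\notin\mathcal K$, $\tilde X\notin\mathcal K$ and $Y^+\notin T$ has probability at most $e^{-\alpha n}$.

Let $\tilde g(y)$ be the projection of $g(y)$ onto the closed convex set $\mathcal K$. Projection does not increase the distance to points of $\mathcal K$, so (2) gives
$$\mathbb E|X-\tilde g(Y^+)|^2\le(\rho+o(1))n. \tag{14}$$
Define
$$D(x,y)=|x-\tilde g(y)|^2-2|x|^2+2kv,$$
which is at most $6n$ for $x\in\mathcal X$.

Fix an admissible $\mathbf j$, a cheap $U$ and a corresponding $u\in\mathcal U$. Write $s=1+\gamma$, $W=\tilde X_{U^c}$ and $y=Au+AW+\sqrt sZ$. We claim that, if $\alpha$ is small enough in terms of $\varepsilon,\gamma,C_0,L$,
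$$\mathbb P\big(y\in T,\ D(u+W,y)>(\rho+2\varepsilon)n\big)\le e^{-c\alpha n}. \tag{15}$$

Suppose first that $|Au|^2>2C_1n\sqrt\alpha$. Then $y\in T$ forces $\langle AW+\sqrt sZ,Au\rangle\le-|Au|^2/2$. By (F1), this has probability at most $e^{-c|Au|^2}$, which proves (15).

Now suppose that $|Au|^2\le2C_1n\sqrt\alpha$. We show that the event
$$E=\big\{|U|v+|W-\tilde g(y)|^2>(\rho+\varepsilon)n\big\}$$
has probability at most $e^{-\alpha n/2}$. If not, let $\mathbb P'$ be the law of $(X^\circ,Z)$ conditioned on $E$. Its density with respect to the original law is at most $e^{\alpha n/2}$. Under $\mathbb P'$, the part $\tilde X_U$ keeps its law and remains independent of $(W,y)$.

By (F1) and Lemma 1(1), we can adjoin $X''\sim\mathbb P_r$, conditionally independent of $Z$ given $\tilde X$, with $\mathbb E'|\tilde X-X''|^2\le C\alpha n$. Then
$$y=AX''+\sqrt s(Z+d),\qquad d=A(\tilde X-X''+u-\tilde X_U)/\sqrt s,$$
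and (13) gives $\mathbb E'|d|^2\le Cn\sqrt\alpha$.

A law with relative entropy $K$ to the standard Gaussian has a mean of norm at most $\sqrt{2K}$. Its shift by $d$ therefore has relative entropy at most $2K+|d|^2$. Apply this conditionally on $(\tilde X,X'')$ and use convexity. We find that the law of $(X'',y)$ has relative entropy at most $Cn\sqrt\alpha$ with respect to the law of $(X,Y^+)$. By (2) and (F3),
$$\mathbb P'\big(|X''-g(y)|^2>\rho n\big)\le C\sqrt\alpha/\gamma.$$
Since $\mathbb E'|\tilde X-X''|^2\le C\alpha n$ and $\mathbb P'(\tilde X\notin\mathcal K)\le e^{-\alpha n/2}$, it follows that
$$\mathbb E'|\tilde X-\tilde g(y)|^2\le(\rho+C\sqrt\alpha/\gamma)n.$$
But $\tilde X_U$ is independent of $y$ and its mean has norm $o(\sqrt n)$, so
$$\mathbb E'|\tilde X-\tilde g(y)|^2=|U|v+\mathbb E'|W-\tilde g(y)|^2+o(n)\ge(\rho+\varepsilon-o(1))n.$$
For small $\alpha$ this is a contradiction. Hence $\mathbb P(E)\le e^{-\alpha n/2}$.

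By (6), $(|u_b|^2-v)^2\le CB(r_b+2\log B)$ for $b\in U$. Cauchy–Schwarz gives $|u|^2\ge|U|v-Cn\sqrt\alpha$. By (F1), $|W|^2\ge(k-|U|)v-n\sqrt\alpha$ except with probability $e^{-c\alpha n}$. In that case, since $\tilde g(y)\in\mathcal K$,
$$\begin{aligned}D(u+W,y)&=|W-\tilde g(y)|^2-2\langle u,\tilde g(y)\rangle-|u|^2-2|W|^2+2kv\\&\le|W-\tilde g(y)|^2+|U|v+Cn\sqrt\alpha.\end{aligned}$$
Outside $E$, and for small $\alpha$, this is at most $(\rho+2\varepsilon)n$. This proves (15).

**Step 5: conclusion.** By the parallelogram law,
$$F(x,y)=\mathbf 1_T(y)\,e^{t(|\tilde g(y)|^2-n)}\,e^{-t|x+\tilde g(y)|^2/2}=e^{-t(n+kv)}\,\mathbf 1_T(y)\,e^{tD(x,y)/2}.$$
This is a test function. For admissible $\mathbf j$, (12) allows us to apply Theorem 2 with $s=1+\gamma$, $\beta=\kappa\alpha/2$ and the family of cheap sets. Together with (15), it gives
$$\nu^{\mathcal B}\big[\mathbf 1_Te^{tD/2}\big]\le3^k\big(e^{t(\rho+2\varepsilon)n/2}+e^{3tn-c\alpha n}\big)+e^{2tn-c\beta^2n}.$$
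For a small $t>0$ independent of $\ell$, the right side is at most $e^{t(\rho+2\varepsilon)n/2+o(n)}$. By Markov's inequality,
$$\mathbb Q\big(\mathbf j\text{ admissible},\ y^+\in T,\ D(p(\mathbf i),y^+)>(\rho+3\varepsilon)n\big)\le e^{-t\varepsilon n/2+o(n)}.$$
Combine this with (10), Step 3 and $\mathbb P(Y^+\notin T)=o(1)$. We obtain $D(\hat P,Y^+)\le(\rho+3\varepsilon)n$ with probability $1-o(1)$. By (11) and $\mathbb E|\hat X-\hat P|^2=o(n)$,
$$\mathbb E|\hat X-\tilde g(Y^+)|^2\le(\rho+3\varepsilon+o(1))n. \tag{16}$$

For (3), let $\hat X$ be a measurably chosen point of $\mathcal M_{1/\ell}(\Psi,Y)$ farthest from $X$, and apply the triangle inequality to (14) and (16).

For (4), let $\bar X=\mathbb E[X\mid Y]$. Both $\hat x(Y)$ and $\tilde g(Y^+)$ are conditionally independent of $X$ given $Y$. The error of each therefore equals $\operatorname{mmse}(1)$ plus its mean squared distance per pixel to $\bar X$. By (14) and (16),
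$$\operatorname{err}(\hat x)\le\operatorname{mmse}(1)+\Big(\sqrt{\rho+3\varepsilon+o(1)}+\sqrt{\rho-\operatorname{mmse}(1)+o(1)}\Big)^2.$$
Since $\varepsilon$ was arbitrary, both claims follow. ∎

## 4 Stability

The reliable error is small whenever some stable method is accurate. Stability may be measured with respect to the data or with respect to the optimization.

**Theorem 3.** *Let Assumption 1 hold, and let $L\ge1$ and $\delta,\eta,\theta\in(0,\frac13]$. There are $\gamma>0$ and $n_0$ such that, for $n\ge n_0$ and $\|A\|\le L\sigma$:*

1. *$\rho_\gamma\le\operatorname{err}(g)+\eta$ for every $(L/\sigma)$-Lipschitz method $g$.*
2. *$\rho_\gamma\le\operatorname{Err}_\delta(R)+\eta$ for every proper lower semicontinuous $R$.*
3. *$\rho_\gamma\le\operatorname{mmse}(\sigma\sqrt{1+3\theta})+\eta$, provided that $|Ax|\ge\sigma|x|/L$ for all $x$.*

The proof is in Appendix B. Part 2 is a converse to Theorem 1: for each individual operator, no functional can beat the reliable error by more than $\eta$ at tolerance $\delta$.

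**Corollary 1.** *Let Assumption 1 hold, and let $L\ge1$ and $\delta,\varepsilon\in(0,\frac13]$. For each sufficiently large $\ell$, with probability at least $1-\varepsilon$ over the training patches, the following hold simultaneously for all tiled rectangles, all $\|A\|\le L\sigma$ and all measurable selections $\hat x$ in Algorithm 2.*

1. *Every $(L/\sigma)$-Lipschitz method $g$ satisfies $\operatorname{err}(\hat x)\le4\operatorname{err}(g)+\varepsilon$. If the posterior mean is $(L/\sigma)$-Lipschitz, then $\operatorname{err}(\hat x)\le2\operatorname{mmse}(\sigma)+\varepsilon$.*
2. *With the infimum taken over all proper lower semicontinuous functionals, including nonlocal ones that depend on $A$ and $\sigma$,*
$$\operatorname{Err}_{1/\ell}(\Psi)\le4\inf_R\operatorname{Err}_\delta(R)+\varepsilon.$$
3. *If $L^{-1/2}|x|\le|Ax|\le L^{1/2}|x|$ for all $x$, then $\operatorname{err}(\hat x)\le2\operatorname{mmse}(\sigma)+\varepsilon$ for all $\sigma\in[L^{-1/2},L^{1/2}]$ outside a set of Lebesgue measure at most $\varepsilon$, which may depend on $A$.*

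*Proof.* Combine Theorems 1 and 3 with $\eta$ small. For part 3, note that $\operatorname{mmse}$ is nondecreasing with values in $[0,1]$. Hence
$$\int_0^\infty\big(\operatorname{mmse}(\sigma\sqrt{1+3\theta})-\operatorname{mmse}(\sigma)\big)\frac{d\sigma}\sigma\le\frac{3\theta}2.$$
The difference in the integrand exceeds $\eta$ only on a subset of $(0,L^{1/2}]$ of measure at most $3\theta L^{1/2}/(2\eta)$. At the other noise levels in the stated range, $\rho_\gamma\le\operatorname{mmse}(\sigma)+2\eta$. Choose $\eta$ and then $\theta$ small, and use (4). ∎

## 5 Conclusion

For bounded stationary log-Sobolev priors, Gaussian noise and bounded signal-to-noise ratio, finitely many clean patches suffice to regularize linear inverse problems of arbitrarily large size. Up to a prescribed error per pixel, the resulting local functional is within a factor of four of all methods with a prescribed degree of stability. It is within a factor of two of the Bayes error whenever such a method attains that error. This gives a statistical justification for the local architecture proposed in [1].

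## 6 Extensions

Several questions remain open.

- *Adversarial training.* Theorem 1 shows that the local architecture contains a universal regularizer. We do not know whether an adversarial loss can find one.
- *Sample size.* Algorithm 1 uses exponentially many patches in the patch area, and we have not made $\ell_0$ explicit. The proof uses the training set only through (5) and (6), so any list with these properties would serve.
- *Optimization.* The guarantee requires an objective value within $1/\ell$ per pixel of the global minimum. We do not know for which operators a descent method reaches this accuracy.

## Appendix

### A Concentration and Information

We use three standard facts.

**(F1)** [20, 21] A log-Sobolev inequality with constant $C_*$ passes to products with the same constant, and to $K$-Lipschitz images with constant $K^2C_*$. If $P$ satisfies it, then
$$W_2(P',P)^2\le2C_*\mathrm{KL}(P'\|P)$$
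for all $P'$, and $P(f-\mathbb Ef>a)\le e^{-a^2/(2C_*)}$ for every $1$-Lipschitz $f$.

**(F2)** [22] If $P$ satisfies a log-Sobolev inequality with constant $C_*$, then convolving both $P'$ and $P$ with $\mathcal N(0,\gamma\,\mathrm{Id})$ multiplies $\mathrm{KL}(P'\|P)$ by at most $C_*/(C_*+\gamma)$.

**(F3)** [20] We have $\log\mathbb E_Pe^f=\sup_{P'}\big(\mathbb E_{P'}f-\mathrm{KL}(P'\|P)\big)$. In particular, every event $E$ satisfies
$$P'(E)\log(1/P(E))\le\mathrm{KL}(P'\|P)+\log2.$$

Fact (F1) applies to $(X,Z)$ and $(X^\circ,Z)$ with constants independent of $n$ and $\ell$. Whenever we use it for $\tilde X$, we apply it to $X^\circ$ and absorb the rounding error, which is $o(\sqrt n)$.

*Proof of Lemma 1.*

(1) Fix $\delta\in(0,1]$ and let $G$ be Gaussian white noise. For a finite set $\Omega$ of pixels, put $\mathcal I(\Omega)=I(X_\Omega;X_\Omega+\delta G_\Omega)$. This function is nonnegative, increasing, translation invariant and subadditive. Covering a large square by translates of a given rectangle shows that $\mathcal I(\text{tile})/B$ converges, as $\ell\to\infty$, to the infimum of $\mathcal I(\Omega)/|\Omega|$ over rectangles. For a tiled rectangle $\Omega$, therefore,
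$$\mathrm{KL}(X+\delta G\,\|\,X^\circ+\delta G)=k\,\mathcal I(\text{tile})-\mathcal I(\Omega)=o(n).$$
By (F1), $W_2(X,X^\circ)\le2\delta\sqrt n+o(\sqrt n)$. Since $\delta$ is arbitrary, $W_2(X,\tilde X)=o(\sqrt n)$.

Let $W,W'\in\mathcal X$ be random, and put $N=AW+\sqrt sZ$ and $N'=AW'+\sqrt sZ$. For regular $\varphi$, an optimal coupling gives
$$|\mathbb E\varphi(N)-\mathbb E\varphi(N')|\le C\sqrt n\,W_2(W,W').$$
As in [23], apply this to $\varphi=-\log q$, where $q$ is the density of $N$. Since $h(N')\le\mathbb E\varphi(N')$, symmetry gives
$$|h(N)-h(N')|\le C\sqrt n\,W_2(W,W'). \tag{17}$$
This proves the remaining statements of (1).

(2) Replace the law of $(X,Z)$ or $(X^\circ,Z)$ by one with relative entropy $K$. By (F1), the law of $N$ moves by at most $C\sqrt K+o(\sqrt n)$ in $W_2$. By regularity, the mean of $\varphi(N)$ moves by at most $C(\sqrt{nK}+K)+o(n)$. For $|a|\le c$, (F3) gives
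$$\log\mathbb Ee^{a(\varphi(N)-\mathbb E\varphi(N))}\le\sup_{K\ge0}\big(C|a|(\sqrt{nK}+K)-K\big)+o(n)\le Ca^2n+o(n).$$
The tail bound follows by taking $a=\pm c\eta$.

(3) By (17), replacing $\tilde X$ with $X^\circ$ changes the informations by $o(n)$. It also changes $\mathbb E|A\tilde X_S|^2$ by $o(n)$.

The law $P$ of $AX^\circ+Z$ satisfies a log-Sobolev inequality with constant $C$. Let $P_x$ be its conditional law given $X_S^\circ=x$. The mutual information is the average of $\mathrm{KL}(P_x\|P)$, so (F2) gives the first inequality. The means of $P_x$ and $P$ differ by $Ax$. Thus $|Ax|^2\le W_2(P_x,P)^2\le C\,\mathrm{KL}(P_x\|P)$, and averaging gives the second. ∎

### B Stability Theory

*Proof of Theorem 3.* Again take $\sigma=1$ and $m=n$. In part 1, we first average $g$ over any deleted noise coordinates and project it onto $\mathcal X$. This increases neither its error nor its Lipschitz constant. It suffices to prove the bounds with $2\eta$ in place of $\eta$.

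We use one consequence of (F1), applied to the distance from a set. If a set $\Gamma$ of pairs $(x,z)$ has probability at least $\eta/5$, then for fixed $a\in(0,1)$ and large $n$,
$$\mathbb P\big(\operatorname{dist}((X,Z),\Gamma)\ge a\sqrt n\big)\le e^{-ca^2n}. \tag{18}$$

**Parts 1 and 2.** Let $e_0\le4$ denote $\operatorname{err}(g)$ or $\operatorname{Err}_\delta(R)$, respectively. In part 2, let $g(y)$ be a measurable exact minimizer of (1). Let $\Gamma$ be the set of pairs $(x,z)$ for which $g(Ax+z)$, respectively every point of $\mathcal M_\delta(R,Ax+z)$, lies within $\sqrt{(e_0+\eta)n}$ of $x$. By Markov's inequality, $\Gamma$ has probability at least $\eta/5$.

Put $Y^+=Y+\sqrt\gamma Z'$. By (18), except with probability $e^{-ca^2n}+e^{-cn}$, there is $(x,z)\in\Gamma$ with
$$|X-x|\le a\sqrt n,\qquad|Y^+-Ax-z|\le C(a+\sqrt\gamma)\sqrt n.$$
In part 1, $g(Y^+)$ is then within $C(a+\sqrt\gamma)\sqrt n$ of $g(Ax+z)$. In part 2, moving the data by $d$ changes the difference of any two objective values by at most $2L\sqrt n\,|d|$. Hence $g(Y^+)\in\mathcal M_\delta(R,Ax+z)$ when $a$ and $\gamma$ are small. In both cases,
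$$|g(Y^+)-X|\le\sqrt{(e_0+\eta)n}+C(a+\sqrt\gamma)\sqrt n.$$
Choosing $a$ small, and then $\gamma$ much smaller than $a^2$, gives (2) with $\rho=e_0+2\eta$.

**Part 3.** We construct a randomized method. For $\gamma\le\theta$, add noise to bring the noise variance to $1+\theta$. By adding and subtracting suitable multiples of a fresh Gaussian vector, split the observation into
$$Y'=AX+\sqrt{s_1}Z_1,\qquad Y''=AX+\sqrt{s_2}Z_2,$$
with independent noises, where $s_1=1+2\theta$ and $1/s_1+1/s_2=1/(1+\theta)$.

Let $\bar g$ be the posterior mean at noise variance $1+3\theta$, and let $e_0\le1$ be its error. Let $G$ be standard Gaussian. Define $\Gamma$ as the set of pairs $(x,z)$ for which
$$\big|\bar g(Ax+\sqrt{s_1}z+\sqrt\theta G)-x\big|^2\le(e_0+\eta)n$$
holds with probability at least $\eta/4$ over $G$. By Markov's inequality, this event has overall probability at least $\eta/2$, so $\Gamma$ has probability at least $\eta/4$.

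By Cauchy–Schwarz, $\mathbb P(G+d\in E)\ge\mathbb P(G\in E)^2e^{-|d|^2}$ for every set $E$. Suppose that $(X,Z_1)$ is within $a\sqrt n$ of $\Gamma$. Then, for large $n$, a candidate $\bar g(Y'+\sqrt\theta G)$ lies within $\sqrt{(e_0+\eta)n}+a\sqrt n$ of $X$ with probability at least $e^{-C_2a^2n/\theta}$, for a constant $C_2$. Draw $\lceil e^{2C_2a^2n/\theta}\rceil$ candidates $x_i$ independently. By (18), one of them is this close to $X$ except with probability $2e^{-ca^2n}$.

Return the candidate nearest to $A^{-1}Y''=X+\xi$. Its squared error exceeds that of the best candidate by at most $4\max_i|\langle\xi,x_i\rangle|$. The vector $\xi$ is centered Gaussian, independent of the candidates, and has covariance at most $L^2s_2\,\mathrm{Id}$. A union bound shows that the excess is at most $C_\theta an$ except with probability $e^{-a^2n}$, where $C_\theta$ depends only on $\theta$, $C_0$ and $L$. Choosing $a$ and then $\gamma$ small gives (2) with $\rho=e_0+2\eta$. ∎
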